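# When Is Persistency of Excitation Necessary for Data-Driven Optimal Control of Bilinear Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Cortés showed that point-to-point optimal control of a bilinear system has an exact Hankel-matrix reformulation when the data is $T$-persistently exciting. This condition makes all trajectories of length $T$ representable, although only the optimal ones are needed. We determine how much of it can be dropped. Consider $n$ states, $m$ inputs, a horizon $T\ge n$, noise-free data and a positive definite input weight. For almost every bilinear system, we find the subspace that the data must span for the reformulation to be exact on a positive-measure set of endpoints near the origin. The resulting condition is $T$-persistency of excitation if $2m\le n(n+2)$, and is strictly weaker otherwise. Moreover, for almost all endpoints near the origin, a single optimal trajectory of the least possible length supplies such data. For linear systems, by contrast, the optimal trajectories span $2n$ dimensions whatever the horizon.

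## I. Introduction

Direct data-driven control replaces a model by the span of recorded trajectories. The standard requirement is that this span contain every trajectory of the plant, so its dimension grows with the horizon. An optimal control problem, however, uses only a thin family of trajectories, described by $2n$ endpoint coordinates. This suggests that a few well-chosen records, such as optimal demonstrations, could replace a rich experiment. This paper asks whether that is so for bilinear systems.

*Literature Review.* Data-based representations of linear systems go back to the fundamental lemma [2]. For these systems the answer to our question is positive: Baggio, Katewa and Pasqualetti [3] observe that $n$ suitably chosen experiments yield all minimum-energy controls from rest. Two converse results for linear systems are related to ours. Apart from a degenerate case, data that determines the linear quadratic regulator also determines the system [4]. An input that yields a representation of all trajectories of all controllable systems must be persistently exciting [5]. Neither concerns the span of the optimal trajectories of one plant.

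The closest work is that of Yuan and Cortés [1], who introduce $T$-persistently exciting data for bilinear systems and prove that it suffices for an exact reformulation of optimal control. They name weaker conditions as a topic for future work. Rank conditions for generalized bilinear models appear in [6], [7], and excitation by random inputs is treated in [8]. We know of no earlier necessary and sufficient condition for exactness of the reformulation in [1], nor of a result on the excitation produced by its optimal trajectories.

*Statement of Contributions.* We fix a quadratic cost with positive definite input weight and work with noise-free data. We associate with the system an explicit subspace $\mathcal S_T$ of dimension $n+sT$, where $s\le m(n+1)$. For almost every bilinear system we prove the following.

1. Let $T\ge n$. If the span of the data contains $\mathcal S_T$, the reformulation is exact for all endpoints near the origin. Otherwise it fails for almost all of them. Even when the initial state is fixed at zero, exactness on a positive-measure set of small targets needs rank at least $s(T-n)$ (Theorem IV.1).
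2. For almost all endpoints near the origin, the Hankel matrices of an optimal trajectory have the largest rank allowed by their size and by $\mathcal S_T$. Hence the shortest adequate experiment has length exactly $n+(s+1)T-1$ (Theorem IV.2).
3. Spanning $\mathcal S_T$ is the same as $T$-persistency of excitation if and only if $2m\le n(n+2)$ (Corollary IV.4).

Away from the origin, the failure statement in item 1 and the rank formula in item 2 hold for extremals that satisfy a regularity condition. We also give checkable hypotheses under which items 1 and 2 hold for all but countably many scalings of the drift matrix.

The mechanism is that the optimality conditions of a discrete-time bilinear system have several complex solutions at each step. We show that these branches belong to one irreducible variety. A linear relation among optimal trajectories must therefore hold on every branch, which leaves only the obvious relations.

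## II. Problem Formulation

Consider the system
$$x(t+1)=Ax(t)+\mathcal B(x(t))u(t),\qquad \mathcal B(x):=B+\sum_{j=1}^n x_jN_j,\tag{1}$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $N=[N_1\ \cdots\ N_n]$. Given $Q\succeq0$, $R\succ0$ and *endpoints* $(x_0,x_f)$, the optimal control problem is
$$\min_u\ \sum_{t=0}^{T-1}x(t)^\top Qx(t)+u(t)^\top Ru(t)\quad\text{s.t. (1)},\quad x(0)=x_0,\quad x(T)=x_f.\tag{P1}$$
After a linear change of input, we take $R=I$. "Almost every" refers to Lebesgue measure, with $n,m,Q$ fixed. Semicolons denote vertical stacking, and transposes of complex matrices are not conjugated.

The *lift* of a trajectory $(\bar x,\bar u)$ of length $T$ is the vector
$$\big[\bar x(0);\ \bar u_{[0,T-1]};\ (\bar x\otimes\bar u)_{[0,T-1]}\big]\in\mathbb R^{n+mT+mnT},$$
where the subscript $[i,j]$ stacks the values at times $i,\dots,j$. Given a recorded trajectory $(x,u)$ of length $L\ge T$, let $\mathcal G_T(L)$ be the matrix whose columns are the lifts of its $L-T+1$ windows of length $T$. The data is *$T$-persistently exciting* if $\mathcal G_T(L)$ has full row rank.

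Let $\mathcal H_k$ denote the Hankel matrix of depth $k$. The reformulation of [1] minimizes the cost of $(\bar x,\bar u)$ over $\alpha\in\mathbb R^{L-T+1}$ subject to
$$\begin{gathered}\bar x_{[0,T]}=\mathcal H_{T+1}(x)\alpha,\qquad \bar u_{[0,T-1]}=\mathcal H_T(u)\alpha,\\ (\bar x\otimes\bar u)_{[0,T-1]}=\mathcal H_T(x\otimes u)\alpha,\qquad \bar x(0)=x_0,\qquad \bar x(T)=x_f.\end{gathered}\tag{P2}$$
Equation (1) is linear in $(x,u,x\otimes u)$. Hence, for any data, the pairs $(\bar x,\bar u)$ feasible for (P2) are precisely the feasible trajectories of (P1) whose lifts lie in $\operatorname{Im}\mathcal G_T(L)$.

We call (P2) *exact at* $(x_0,x_f)$ if some global minimizer of (P1) is feasible for it. By [1, Thm. IV.1], $T$-persistency of excitation gives exactness wherever (P1) is solvable. Our goal is a condition that is also necessary.

**Remark II.1** *(The linear case).* Let $N=0$, with $(A,B)$ controllable and $T\ge n$. The optimal trajectory is linear in $(x_0,x_f)$, so $2n$ optimal trajectories generate all others. Their lifts span at most $2n+n(2n+1)$ dimensions, regardless of $T$. In particular, optimal data is never $T$-persistently exciting for large $T$. ▷

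## III. Branching of the Optimality Conditions

This section shows that the regular solutions of the optimality conditions generically form one irreducible family.

### A. Extremals and their extensions

Define
$$H(x,p)=\tfrac12x^\top Qx+p^\top Ax-\tfrac12p^\top\mathcal B(x)\mathcal B(x)^\top p.$$
Then $\nabla_xH(x,p)=Qx+P_x(p)$, where $P_x$ is the quadratic map
$$P_x(p)=A^\top p-\big[p^\top N_j\mathcal B(x)^\top p\big]_{j=1}^n .$$
An *extremal* of length $t$ is a sequence $z(k)=(x(k),\lambda(k))\in\mathbb C^{2n}$, $0\le k\le t$, such that, for $k<t$,
$$x(k+1)=\nabla_pH(x(k),\lambda(k+1)),\qquad \lambda(k)=\nabla_xH(x(k),\lambda(k+1)).\tag{2}$$
Its states satisfy (1) with the input
$$u(k)=-\mathcal B(x(k))^\top\lambda(k+1).\tag{3}$$
It is *regular* if the Jacobian $\partial P_{x(k)}(\lambda(k+1))$, which is the mixed Hessian of $H$, is invertible for every $k<t$. A trajectory is called a (regular) extremal if some costate sequence makes it one.

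**Lemma III.1** *(Minimizers are extremals).* Let $A$ be invertible, $(A,B)$ controllable and $T\ge n$.

1. For almost all endpoints, every local minimizer of (P1) is an extremal.
2. There is a neighborhood $\mathcal U_T$ of $0\in\mathbb R^{2n}$ such that, for all endpoints in $\mathcal U_T$, (P1) is solvable and every global minimizer is a regular extremal.

*Proof.* Wherever $\partial x(T)/\partial u$ is onto, the Lagrange multiplier rule gives (2) and (3), with $\lambda(0)$ defined by (2). Sard's theorem for the map $(x_0,u)\mapsto(x_0,x(T))$ proves part 1.

At the zero trajectory, $\partial x(T)/\partial u$ is onto by controllability. Small endpoints therefore admit a feasible input of cost $O(\|(x_0,x_f)\|^2)$. The cost dominates $\|u\|^2$, so minimizers exist and are small. At these minimizers, $\partial x(T)/\partial u$ has a uniformly bounded right inverse and the cost gradient is small. Hence the costates are small too. Regularity follows from $\partial P_0(0)=A^\top$. ∎

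Let $\mathcal E_t$ be the set of regular extremals of length $t$, and let $\mathcal E^0_t$ be its subset with $x(0)=0$. Both are Zariski-open subsets of algebraic sets. By the implicit function theorem, each $z(k)$ is a local coordinate on $\mathcal E_t$. Thus $\mathcal E_t$ and $\mathcal E^0_t$ are smooth, of dimensions $2n$ and $n$, and their connected components are their irreducible components. The truncations $\mathcal E_{t+1}\to\mathcal E_t$ and $\mathcal E^0_{t+1}\to\mathcal E^0_t$ are local biholomorphisms.

The preimages of $w\in\mathcal E_t$ under truncation are called its *extensions*. They correspond to the nonsingular solutions $p=\lambda(t+1)$ of $P_{x(t)}(p)=\lambda(t)-Qx(t)$. Set
$$D=D(n,m):=\sum_{k=0}^{m}\binom nk .$$

**Lemma III.2** *(Number of extensions).* A regular extremal has at most $D$ extensions. If it has $D$, then their final costates lie in no affine hyperplane of $\mathbb C^n$.

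*Proof.* The equation for $p$ has the form $F(p,U(p))=0$, where $F:\mathbb C^n\times\mathbb C^m\to\mathbb C^n$ is affine in each argument and $U$ is affine. We prove both claims for the nonsingular solutions of any such equation.

Write it as $F(p,u)=0$, $u=U(p)$, and translate the variables so that no nonsingular solution has a zero coordinate. Bernstein's theorem [9] bounds the number of isolated solutions with nonzero coordinates by the mixed volume of polytopes containing the supports. Let $\Delta_p$, $\Delta_u$ and $\Delta$ be the unit simplices in $p$, in $u$ and in all variables. We may use $n$ copies of $\Delta_p+\Delta_u$ and $m$ copies of $\Delta$.

Expand the mixed volume by multilinearity. There are $\binom nk$ terms with $k$ copies of $\Delta_u$. Each counts the solutions of a generic affine system with $n-k$ equations in $p$, $k$ equations in $u$, and $m$ equations in both. This count is $1$ for $k\le m$ and $0$ otherwise, so the total is $D$.

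Now suppose that $D$ nonsingular solutions lie in a hyperplane, and restrict the equation to it. The Jacobian has rank $n-1$ at each solution. The solutions therefore remain nonsingular for $n-1$ generic linear combinations of the equations. This gives $D(n,m)\le D(n-1,m)$, which is false. ∎

### B. Admissible systems

Let $\psi(x)$ be the vector of the $\nu=\binom{n+2}2$ monomials of degree at most two in $x$.

**Definition III.3** *(Admissible and branching systems).* The triple $(A,B,N)$ is *admissible* if:

- **(A1)** $A$ is invertible and $(A,B)$ is controllable;
- **(A2)** for some $\mu\in\mathbb C^n$, the equation $P_0(q)=\mu$ has $D$ nonsingular solutions;
- **(A3)** some extremal of the linear system $(A,B,0)$ has $\det[\psi(x(0))\ \cdots\ \psi(x(\nu-1))]\neq0$.

It is *branching* if, in addition, for every $t\ge0$ the sets $\mathcal E_t$ and $\mathcal E^0_t$ are irreducible and some element of $\mathcal E^0_t$ has $D$ extensions.

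Recall that a set is *constructible* if it is a finite Boolean combination of algebraic sets. By Chevalley's theorem, polynomial images of constructible sets are constructible.

**Lemma III.4** *(Admissibility is generic).* Almost every $(A,B,N)$ is admissible.

*Proof.* Condition (A1) is generic. The determinant in (A3) is a rational function of $(A,B,z(0))$. Take $B=0$, $x(0)=\mathbf 1$, and $A$ diagonal with distinct primes on the diagonal. The result is a nonzero Vandermonde determinant, so (A3) is generic.

The complex triples satisfying (A2) form a constructible set, which is open in the Euclidean topology by the implicit function theorem. If nonempty, it therefore contains a nonempty Zariski-open set. Take $A=I$ and $\mathcal B(x)=\operatorname{diag}(\mathbf 1+x)V$ with $V\in\mathbb R^{n\times m}$. Then
$$P_0(q)_j=q_j\big(1-(VV^\top q)_j\big).$$
For $S\subseteq\{1,\dots,n\}$ with $|S|\le m$, let $V_S$ consist of the rows of $V$ indexed by $S$. The vector equal to $(V_SV_S^\top)^{-1}\mathbf 1$ on $S$ and zero elsewhere solves $P_0(q)=0$. If the rows of $V_S$ are orthonormal and the other rows vanish, this solution has support $S$ and its Jacobian is diagonal with entries $\pm1$. Hence, for generic $V$, every such $S$ gives a nonsingular solution with support $S$. There are $D$ of them. ∎

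### C. Irreducibility

The next result is the main technical step. We shrink the drift so that consecutive time steps decouple, a device similar in spirit to the anti-integrable limit of [11].

**Theorem III.5** *(Almost every system is branching).* Let $(A,B,N)$ be admissible. Then $(\rho A,B,N)$ is branching for all sufficiently small real $\rho\ne0$, and for all but countably many real $\rho$. Consequently, almost every bilinear system is branching.

*Proof.* In this proof, extremals refer to $(\rho A,B,N)$ with $\rho\in\mathbb C$, while $P_x$ refers to $(A,B,N)$. For $p=\rho q$, the scaled system has
$$\nabla_xH(x,\rho q)=Qx+\rho^2P_x(q).\tag{4}$$
Thus (A1) and (A2) hold for all $\rho\neq0$. For a suitable fixed $z(0)$, the determinant in (A3) is rational in $\rho$ and nonzero at $\rho=1$. So (A3) fails for only finitely many $\rho$.

For $\rho\ne0$, the sets $\mathcal E_0,\mathcal E^0_0,\mathcal E_1,\mathcal E^0_1$ are isomorphic to nonempty Zariski-open subsets of affine spaces, and hence are irreducible. By (4), the point $(0,\rho^2\mu)\in\mathcal E^0_0$ has $D$ extensions. Let now $t\ge1$. All constants below are independent of $t$.

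*Step 1: small extremals.* Impose $x(0)=0$ and $\lambda(t)=p$, and write (2) as
$$\begin{aligned}x(k)+BB^\top\lambda(k)&=\rho Ax(k-1)+\cdots,&&1\le k\le t,\\ \lambda(k)-Qx(k)&=\rho A^\top\lambda(k+1)+\cdots,&&0\le k<t.\end{aligned}$$
The omitted terms are fixed polynomials in two consecutive $z$'s, with no constant or linear part. The left sides, together with the boundary conditions, form a block-diagonal operator with blocks
$$\begin{bmatrix}I&0\\-Q&I\end{bmatrix},\qquad\begin{bmatrix}I&BB^\top\\-Q&I\end{bmatrix},\qquad\begin{bmatrix}I&BB^\top\\0&I\end{bmatrix}.$$
The eigenvalues of $QBB^\top$ are nonnegative, so $W:=I+QBB^\top$ is invertible, and so are these blocks. In the norm $\max_k\|z(k)\|$, the right sides have Lipschitz constant $O(|\rho|+\delta)$ on the ball of radius $\delta$.

The contraction principle now gives $\delta,\varepsilon,C>0$ with the following property. For $|\rho|,\|p\|<\varepsilon$, there is exactly one solution $w_t(p)$ of norm at most $\delta$. It is holomorphic in $p$, and $\|w_t(p)\|\le C\|p\|$.

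*Step 2: joining $D$ extensions.* Fix an open ball $\Omega\subset\mathbb C^n$ containing the solutions $q_1,\dots,q_D$ from (A2). For small $\rho\ne0$ and $q\in\Omega$, let $\Lambda=\Lambda(q)$ be the costate of $w_{t+1}(\rho q)$ at time $t$. Then $\Lambda=O(|\rho|)$. By uniqueness, the truncation of $w_{t+1}(\rho q)$ is $w_t(\Lambda)$, which has norm at most $C\|\Lambda\|$. Hence
$$x(t)=-BB^\top\Lambda+O(|\rho|\,\|\Lambda\|).$$
Substituting into (4) gives $W\Lambda=\rho^2P_{x(t)}(q)+O(|\rho|\,\|\Lambda\|)$. It follows that $\Lambda=O(|\rho|^2)$, and then that
$$\rho^{-2}W\Lambda(q)=P_0(q)+O(|\rho|)\quad\text{uniformly on }\Omega.$$
By Cauchy's estimates and the inverse function theorem, for small $\rho$ there are distinct points $q_i'$ near $q_i$ with $\Lambda(q_i')=\rho^2W^{-1}\mu$. The $D$ extremals $w_{t+1}(\rho q_i')$ therefore have the same truncation $w^\circ$.

Along $w_{t+1}(\rho q)$, the mixed Hessian at each step $k<t$ is $\rho A^\top+O(|\rho|^2)$, which is invertible. At the last step it is $\rho\,\partial P_{x(t)}(q)$, which is invertible at each $q_i'$. So the points $q\in\Omega$ for which $w_{t+1}(\rho q)$ is regular form the complement of the zero set of a nonzero holomorphic function. This complement is connected. Thus $w^\circ\in\mathcal E_t^0$ has $D$ extensions, and they lie in one component of $\mathcal E^0_{t+1}$, hence also of $\mathcal E_{t+1}$.

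*Step 3: induction on $t$.* Suppose that $\mathcal E_t$ is irreducible. The extensions of $w^\circ$ continue to $D$ disjoint sections over a connected neighborhood of $w^\circ$. By Lemma III.2, these sections contain all extensions of points in that neighborhood. By Step 2, they lie in one component.

Any component of $\mathcal E_{t+1}$ has an open and constructible image in $\mathcal E_t$. This image is dense in the Euclidean topology, so the component meets one of the sections. Hence $\mathcal E_{t+1}$ is irreducible. The same argument applies to $\mathcal E^0_{t+1}$. This proves the claim for small $\rho\ne0$.

*Step 4: other values of $\rho$.* For a morphism of complex algebraic varieties, the points with irreducible fiber form a constructible set [10, Thm. 9.7.7]. Together with Chevalley's theorem, this shows that, for each $t$, the two additional requirements in Definition III.3 are constructible conditions on the system matrices. A constructible subset of $\mathbb C$ containing a punctured disc is cofinite. Taking the union over $t$, only countably many $\rho$ are exceptional.

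The non-branching triples thus form a Borel set. By Lemma III.4, for almost every $(A,B,N)$ this set contains $(\rho A,B,N)$ for only countably many $\rho$. Fubini's theorem shows that it is null. ∎

We use branching through the following consequence.

**Lemma III.6** *(No linear prediction of the costate).* Let the system be branching, and let $\mathcal X$ stand for $\mathcal E$ or $\mathcal E^0$. Let $\gamma$ and $g$ be polynomials in $z(0),\dots,z(t)$, with values in $\mathbb C$ and $\mathbb C^n$. If $\gamma+g^\top\lambda(t+1)=0$ on a nonempty open subset of $\mathcal X_{t+1}$, then $g=0$ on $\mathcal X_t$.

*Proof.* By irreducibility, the identity holds on all of $\mathcal X_{t+1}$. The points of $\mathcal X_t$ with $D$ extensions form a nonempty open set. At each of them, Lemma III.2 forces $g=0$. Since $\mathcal X_t$ is irreducible, $g$ vanishes on all of it. ∎

## IV. Data Requirements for Optimal Control

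By (3), the input of an extremal lies in $\operatorname{Im}\mathcal B(x)^\top$. Accordingly, define
$$\mathcal S=\operatorname{span}\big\{[u;\,x\otimes u]:\ x\in\mathbb R^n,\ u\in\operatorname{Im}\mathcal B(x)^\top\big\},\qquad s=\dim\mathcal S.$$
Grouping the coordinates of a lift by time, let $\mathcal S_T=\mathbb R^n\times\mathcal S\times\dots\times\mathcal S$, with $T$ copies of $\mathcal S$. This space has dimension $n+sT$ and contains the lift of every real extremal.

A linear functional $f$ on the lifted space acts on lifts as $\xi^\top x(0)+\sum_{j<T}h_j(x(j))^\top u(j)$, with affine maps $h_j$. On extremals it equals
$$\xi^\top x(0)-\sum_{j=0}^{T-1}g_j(x(j))^\top\lambda(j+1),\qquad g_j(x):=\mathcal B(x)h_j(x).\tag{5}$$
Each $g_j$ has degree at most two. The functional annihilates $\mathcal S_T$ if and only if $\xi=0$ and every $g_j$ is the zero polynomial. This equivalence is linear algebra, so it persists under extension of the scalar field.

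### A. A necessary and sufficient condition

**Theorem IV.1** *(Exactness of the data-based problem).* Let the system be branching and $T\ge n$. For any data, the following hold.

1. If $\mathcal S_T\subseteq\operatorname{Im}\mathcal G_T(L)$, then (P2) is exact throughout $\mathcal U_T$. Moreover, for almost all endpoints in $\mathbb R^{2n}$, every local minimizer of (P1) is feasible for (P2).
2. Otherwise, for almost all endpoints in $\mathbb R^{2n}$, no regular extremal is feasible for (P2). In particular, (P2) is exact only on a null subset of $\mathcal U_T$.
3. If (P2) is exact at $(0,x_f)\in\mathcal U_T$ for a set of targets $x_f$ of positive measure in $\mathbb R^n$, then $\operatorname{rank}\mathcal G_T(L)\ge s(T-n)$.

*Proof.* Part 1 follows from Lemma III.1.

For part 2, choose $f$ that annihilates $\operatorname{Im}\mathcal G_T(L)$ but not $\mathcal S_T$. Suppose that (5) vanishes on $\mathcal E_T$. If some $g_j$ is nonzero, take the largest such $j$. Lemma III.6 gives $g_j(x(j))=0$ on $\mathcal E_j$. This is impossible, because $x(j)$ takes an open set of values there. So all $g_j$ vanish, and then $\xi=0$, contrary to the choice of $f$.

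The zero set of (5) in the irreducible variety $\mathcal E_T$ therefore has dimension at most $2n-1$. Its endpoints lie in an algebraic hypersurface of $\mathbb C^{2n}$, whose real points form a null set. Every regular extremal feasible for (P2) belongs to this zero set. The last assertion of part 2 follows from Lemma III.1.

For part 3, let $f$ be any functional that annihilates $\operatorname{Im}\mathcal G_T(L)$. On the zero set of (5) in $\mathcal E^0_T$, the final state takes a Zariski-dense set of values in $\mathbb C^n$. This zero set thus has dimension $n$, and equals $\mathcal E^0_T$. Suppose the largest $j$ with $g_j\neq0$ satisfies $j\ge n$. Lemma III.6 gives $g_j(x(j))=0$ on $\mathcal E^0_j$. By Lemma III.1 with horizon $j$, the state $x(j)$ takes all small real values there, a contradiction.

Hence $g_j=0$ for all $j\ge n$. Since $f$ was arbitrary, $\operatorname{Im}\mathcal G_T(L)$ contains the last $T-n$ factors of $\mathcal S_T$. ∎

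The proof uses only that the columns of $\mathcal G_T(L)$ are lifts of trajectories. The theorem therefore also covers data assembled from several experiments.

### B. Optimal trajectories as experiments

We next show that one optimal trajectory meets the condition as soon as it has enough windows. The proof combines Lemma III.6 with the classical argument behind the Casoratian test for linear dependence of sequences.

**Theorem IV.2** *(Optimal trajectories are self-exciting).* Let the system be branching and $L\ge n$. For almost all endpoints in $\mathbb R^{2n}$, every real regular extremal of length $L$ with those endpoints satisfies
$$\operatorname{rank}\mathcal G_T(L)=\min\{L-T+1,\ n+sT\},\qquad 1\le T\le L.\tag{6}$$
In particular, (6) holds for the optimal trajectories of horizon $L$ at almost all points of $\mathcal U_L$. The least $L$ for which some experiment satisfies $\mathcal S_T\subseteq\operatorname{Im}\mathcal G_T(L)$ is $n+(s+1)T-1$.

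*Proof.* Near the origin, (2) defines a biholomorphism $\Phi:z(0)\mapsto z(1)$ that fixes $0$. Let $\mathcal K$ be the field of meromorphic germs at $0\in\mathbb C^{2n}$. Composition with $\Phi$ is an automorphism $\sigma$ of $\mathcal K$. Regard $z(k)=\Phi^k$ as a vector over $\mathcal K$, and let $\mathcal K_t$ be the subfield generated over $\mathbb C$ by the entries of $z(0),\dots,z(t)$. These germs parametrize a neighborhood of zero in $\mathcal E_t$. After clearing denominators, Lemma III.6 gives
$$g\in\mathcal K_t^n,\quad g^\top\lambda(t+1)\in\mathcal K_t\quad\Longrightarrow\quad g=0.\tag{7}$$

Fix $T$, and let $c_k$ be the lift of the window starting at time $k$. Its entries lie in $\mathcal K_{k+T}$, and $c_{k+1}=\sigma c_k$. Let $r$ be the least index such that $c_r$ belongs to the $\mathcal K$-span of $c_0,\dots,c_{r-1}$. Applying $\sigma$ repeatedly shows that every $c_k$ belongs to this span. All $c_k$ lie in the $\mathcal K$-span of $\mathcal S_T$, so $r\le n+sT$.

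Suppose that $r<n+sT$. Then some functional $f$ with coefficients in $\mathcal K_{r+T}$ annihilates $c_0,\dots,c_{r-1}$ but not $\mathcal S_T$. It annihilates every $c_k$, so by (5),
$$\xi^\top x(k)-\sum_{j=0}^{T-1}g_j(x(k+j))^\top\lambda(k+j+1)=0\qquad\text{for all }k\ge0.$$
If all $g_j$ vanish, then $\xi\ne0$ and $\xi^\top x(k)=0$ for all $k$. Otherwise, take the largest $j$ with $g_j\ne0$. For $k\ge r+T$, we may apply (7) with $t=k+j$ to obtain $g_j(x(k+j))=0$.

In either case, a nonzero polynomial of degree at most two over $\mathcal K$ vanishes at $x(k)$ for all large $k$. Thus $\det[\psi(x(k))\ \cdots\ \psi(x(k+\nu-1))]=0$ for large $k$. Applying $\sigma^{-k}$ gives the same identity for $k=0$. However, the linear part of $\Phi$ is the map that (2) defines for $(A,B,0)$. The lowest-order Taylor term of this determinant is therefore the nonzero determinant in (A3). This contradiction proves that $r=n+sT$.

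It follows that some minor of $\mathcal G_T(L)$ of the order stated in (6) is not identically zero on $\mathcal E_L$. As in Theorem IV.1, the real endpoints of its zero set form a null set. The rank cannot be larger, since the columns lie in $\mathcal S_T$. Taking the union of these null sets over $T\le L$ proves (6), and Lemma III.1 gives the claim about optimal trajectories.

Finally, $\mathcal S_T\subseteq\operatorname{Im}\mathcal G_T(L)$ requires $L-T+1\ge n+sT$. When equality holds, the optimal trajectories just described have $\operatorname{Im}\mathcal G_T(L)=\mathcal S_T$. ∎

### C. Comparison with persistency of excitation

It remains to decide when $\mathcal S_T$ is the whole lifted space. By the discussion of (5), $s$ is the rank of the linear map $h\mapsto\mathcal Bh$ on affine maps $h:\mathbb R^n\to\mathbb R^m$. Maximal-rank problems of this type are classical for matrices of linear forms, see [12]. We give a direct proof of the case we need.

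**Proposition IV.3** *(Dimension of $\mathcal S$).* If $B$ has full column rank, then $s=m(n+1)$. The same equality holds for almost every $(B,N)$ if $2m\le n(n+2)$, and for no $(B,N)$ if $2m>n(n+2)$.

*Proof.* If $B$ has full column rank, then so does $\mathcal B(x)$ near zero, and $\mathcal Bh=0$ forces $h=0$. The map $h\mapsto\mathcal Bh$ takes values in a space of dimension $n(n+1)(n+2)/2$, which proves the last claim.

Let $2m\le n(n+2)$. Injectivity is a Zariski-open condition, so one example suffices. The case $n=1$ is covered by the first claim. Put $v=n+1$, write the $i$th row of $\mathcal B(x)$ as $[1;x]^\top M_i$, and write $h(x)=Y[1;x]$. Then $\mathcal Bh=0$ if and only if every $M_iY$ is skew-symmetric.

Call a tuple of $v\times b$ matrices *rigid* if these conditions force $Y=0$. Deleting the same columns from all the matrices preserves rigidity. Two rigid tuples $(M_i)$ and $(M'_j)$ combine into the rigid tuple $([M_i\ 0],[0\ M'_j])$. We use two building blocks.

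*A rigid pair with $b=v+1$.* Take $[I\ 0]$ and $[0\ I]$. The conditions are $Y_{ij}=-Y_{ji}$ and $Y_{i+1,j}=-Y_{j+1,i}$ for $1\le i,j\le v$. They give $Y_{ii}=Y_{i+1,i}=0$, and $Y_{i+1,j}=Y_{i,j+1}$ for $j<i$. So $Y$ vanishes on and below the diagonal, and hence everywhere.

*A rigid triple with $b=3v/2+1$, for even $v$.* We use induction from the vacuous case $v=0$. Let $(M_1,M_2,M_3)$ be rigid and generic, so that the three kernels have dimension $v/2+1$ and together span $\mathbb R^b$. Then
$$\mathcal Z=\{(k_1,k_2,k_3):\ M_ik_i=0,\ k_1+k_2+k_3=0\}$$
has dimension two. We can choose $\omega_1,\omega_2,\omega_3\in\mathbb R^b$ so that the equations $\omega_i^\top k_i=0$ have only the zero solution in $\mathcal Z$. Indeed, one such equation cuts $\mathcal Z$ to a line. A generator of that line has at least two nonzero components, so an equation with another index removes it.

Take unit vectors $d_1,d_2,d_3\in\mathbb R^2$ with zero sum, unit vectors $d_i^\perp$ orthogonal to them, and the standard basis $e_i$ of $\mathbb R^3$. Set
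$$M_i^+=\begin{bmatrix}M_i&0\\ d_i\omega_i^\top&d_i^\perp e_i^\top\end{bmatrix}\in\mathbb R^{(v+2)\times(b+3)},\qquad Y=\begin{bmatrix}Y_1&Y_2\\Y_3&Y_4\end{bmatrix},$$
and suppose that each $M_i^+Y$ is skew-symmetric. The upper-left blocks give $Y_1=0$. The off-diagonal blocks then give $M_iY_2=-Y_3^\top e_i(d_i^\perp)^\top$. Hence the vectors $k_i=Y_2d_i$ form an element of $\mathcal Z$.

Multiplying the lower-right block by $d_i^\top$ on the left and $d_i$ on the right gives $\omega_i^\top k_i=0$. So $Y_2=0$, and then $Y_3=0$. Each matrix $d_i^\perp e_i^\top Y_4$ is now skew-symmetric of rank at most one, so $Y_4=0$. This completes the induction.

For even $n$, combining $n/2$ pairs gives a rigid $n$-tuple with $n(n+2)/2$ columns. For odd $n\ge3$, combining $(n-3)/2$ pairs and one triple gives $(n(n+2)-1)/2$ columns. In both cases, delete columns until $m$ remain. ∎

Theorems III.5, IV.1 and IV.2 and Proposition IV.3 together answer the question in the title.

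**Corollary IV.4** *(When $T$-persistency of excitation is necessary).* For almost every bilinear system and every $T\ge n$, the following hold.

1. If $2m\le n(n+2)$, then (P2) is exact on a positive-measure subset of $\mathcal U_T$ if and only if the data is $T$-persistently exciting. The shortest such experiment has length $L=(mn+m+1)T+n-1$. For almost all endpoints in $\mathcal U_L$, an optimal trajectory of horizon $L$ is such an experiment.
2. If $2m>n(n+2)$, then no extremal is $T$-persistently exciting. Nevertheless, let $L=n+(s+1)T-1$. For almost all endpoints in $\mathcal U_L$, an optimal trajectory of horizon $L$, used as data, makes (P2) exact throughout $\mathcal U_T$.

**Remark IV.5** *(Direct and indirect design).* These lower bounds concern the formulation (P2). Identifying $(A,B,N)$ and then solving (P1) needs only $1$-persistently exciting data. In case 1, Theorem IV.2 provides such data in $mn+m+n$ steps. The direct formulation thus needs an experiment longer by a factor of order $T$, however the experiment is chosen. ▷

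## V. Examples

**Example V.1** *(Single-input systems).* Let $m=1$, so that $N$ is square and $D=n+1$. Condition (A2) holds whenever $N$ is invertible and $(N^{-1}A,N^{-1}B)$ is controllable. To see this, put $u=-B^\top q$. Where $A+uN$ is invertible, $P_0(q)=\mu$ reduces to
$$u+\mu^\top(A+uN)^{-1}B=0.$$
By controllability, for any $\kappa$ we can choose $\mu$ so that this reads $u\det(uI+N^{-1}A)=\kappa$. For generic $\kappa\neq0$, there are $n+1$ simple roots.

For instance, take $Q=0$, $N=I$, $B=\mathbf 1$, and $A$ diagonal with the first $n$ primes on the diagonal. Condition (A1) is clear, and (A3) holds with $\lambda=0$ and $x(0)=\mathbf 1$. Part 1 of Corollary IV.4 therefore holds for $(\rho A,B,N)$ for every small $\rho\ne0$. For minimum-energy control from rest, exactness on a positive-measure set of small targets requires rank at least $(n+1)(T-n)$. The linear part of the same system needs only $n$ experiments [3]. ▷

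**Example V.2** *(An exceptional drift).* Let $x(t+1)=ax(t)+(1+x(t))u(t)$ and $Q=0$. This system is admissible for every real $a\ne0$. Indeed, $P_0(q)=aq-q^2$, and the linear part has an extremal with the distinct states $0$, $1$, $a+1/a$.

For $a=1$, the terminal constraint is $1+x_f=(1+x_0)\prod_t(1+u(t))$. Stationarity makes $u(t)(1+u(t))$ independent of $t$, so small optimal inputs are constant. They are not $T$-persistently exciting for any $T\ge2$. Exceptional values of $\rho$ therefore do occur in Theorem III.5. ▷

**Example V.3** *(Beyond the threshold).* Let $x(t+1)=ax(t)+(1+x(t))u_1(t)+x(t)u_2(t)$ and $Q=0$. The computations of Example V.2 show admissibility for $a\ne0$. By (3), every extremal satisfies $xu_1=u_2+xu_2$, which is a linear relation among the lifted coordinates, and $s=3$. For all but countably many $a$, an experiment of length $4T$ makes (P2) exact near the origin, and no shorter one does. In comparison, $T$-persistency of excitation requires length at least $5T$. ▷

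## VI. Conclusions

For almost every bilinear system, with positive definite input weight and $T\ge n$, we have characterized the data for which the Hankel reformulation of optimal control is exact near the origin. Although optimal trajectories depend on only $2n$ parameters, their lifts obey no linear relation beyond those implied by $u\in\operatorname{Im}\mathcal B(x)^\top$. This makes $T$-persistency of excitation necessary precisely when $2m\le n(n+2)$. It also makes almost every small optimal trajectory of suitable horizon a shortest experiment.

Our results concern exact ranks and give no bound on conditioning or on the size of the optimality gap. They do not cover systems with $B=0$, and far from the origin the converse leaves open whether minimizers that are not regular extremals can be represented with less data. These cases, and the amount of data needed for approximate optimality, are natural next questions.
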